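# Minimax Bandwidth Selection for Fitting Additive Models with Dependent Covariates

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 62G08; secondary 62C20, 62G20.

*Key words and phrases:* additive model, backfitting, boundary effects, double smoothing, minimax rate.

## Abstract

This article determines how accurately one can estimate the bandwidths that minimize, over a polynomial range, the exact conditional mean average squared error of the ordinary backfitting estimator. The number of covariates is fixed but arbitrary. They take values in $[0,1]$ and may be dependent, provided that they are free of concurvity, have positive marginal densities, and have Lipschitz univariate and bivariate densities. The kernel is smooth and the errors are i.i.d. with four moments. For local linear fits and components of Hölder smoothness $s>2$ with nonconstant second derivatives, a plug-in selector attains the relative rate $n^{-\rho(s)}$, where

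$$\rho(s)=\min\Big\{\frac{s-1}{2s+1},\ \max\Big(\frac1{10},\frac{4(s-2)}{4s+1}\Big)\Big\}.$$

A matching lower bound holds for Gaussian errors and sufficiently large Hölder balls. With four derivatives, the rate $n^{-2/7}$ of Opsomer and Ruppert improves to $n^{-1/3}$. Because of the endpoints of the design, the minimax rate is slower than $n^{-1/2}$ for every finite $s$. A version that requires only an upper bound on $s$ loses at most a factor $\log n$. Corresponding results are proved for local polynomials of every odd degree.

## 1 Introduction

In the additive model (Hastie and Tibshirani [10]), the observations satisfy

$$Y_i=\alpha+m_1(X_{1i})+\dots+m_D(X_{Di})+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$

The backfitting estimator of Buja *et al.* [3] combines $D$ univariate smoothers, each with its own bandwidth. Its bias and variance with local polynomial smoothers were studied by Opsomer and Ruppert [17] and Opsomer [16]. A natural target for the bandwidths is the minimizer $h_{MASE}$ of the conditional Mean Average Squared Error (MASE).

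Opsomer and Ruppert [18], building on Ruppert *et al.* [19], proposed a plug-in estimator of this target. Their Theorem 2.3 gives the relative rate $n^{-2/7}$ for local linear fits with two independent covariates and four continuous derivatives. For two dependent covariates, under a bound on the dependence, their Theorem 2.4 gives that rate relative to the minimizer of an asymptotic approximation. Their extension to $D>2$ assumes independence and has no theorem on the rate. Their expansions leave out boundary effects.

The closest later work is that of Mammen and Park [15], on the smooth backfitting estimator of Mammen *et al.* [14]. They prove that three selectors have relative error $o_p(1)$, and discuss rates between $n^{-2/7}$ and $n^{-5/14}$ heuristically. More is known for one covariate. Cross-validation has rate $n^{-1/10}$ (Härdle *et al.* [8]), a local quintic pilot gives $n^{-2/5}$ (Fan and Huang [6]), and double smoothing can give $n^{-1/2}$ (Härdle *et al.* [9]). The fast rates reflect the theory of quadratic functionals in Bickel and Ritov [2], Fan [5] and Huang and Fan [12]. In this literature the ends of the interval are usually neutralized by a weight function or by periodicity; Cheng [4] treats them directly for density estimation. The MASE of [18] has no weight function, and we will see that this changes the optimal rate.

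We have three aims: (1) to improve on $n^{-2/7}$ relative to the exact minimizer $h_{MASE}$, for any fixed number of dependent covariates; (2) to prove that the new rate is minimax; and (3) to dispense with knowledge of the smoothness. Our smoothness conditions on the kernel and the design densities are somewhat stronger than those stated in [18], while dependence is limited only by identifiability. Section 2 gives the upper and lower bounds, and Section 3 gives the automated version. All proofs are in the Appendix.

## 2 Theoretical Properties

### 2.1 The Model and the Target Bandwidths

Fix $D\ge1$ and an odd degree $p$, and put

$$q=p+1,\qquad h_0=n^{-1/(2q+1)}.$$

The covariate vectors in (1) are i.i.d. copies of $(X_1,\dots,X_D)\in[0,1]^D$, and $\mathbf X$ denotes the whole design. For $s>0$ and $k=\lceil s\rceil-1$, let $\|u\|_{C^s}$ be $\sum_{j\le k}\|u^{(j)}\|_\infty$ plus the Hölder constant of order $s-k$ of $u^{(k)}$ on $[0,1]$. The following assumptions are in force throughout.

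**(AS.I)** The kernel $K$ is a symmetric probability density supported in $[-1,1]$, with a Lipschitz second derivative on $\mathbb R$.

**(AS.II)** The densities $f_d$ of $X_d$ and $f_{dk}$ of $(X_d,X_k)$, $d\ne k$, are Lipschitz on $[0,1]$ and $[0,1]^2$, and $f_d>0$ on $[0,1]$. There is no concurvity: if the $\varphi_d(X_d)$ are square integrable with mean zero and $\sum_d\varphi_d(X_d)=0$ almost surely, then every $\varphi_d$ vanishes almost everywhere.

**(AS.III)** The errors are i.i.d. and independent of $\mathbf X$, with mean zero, variance $\sigma^2>0$ and a finite fourth moment.

**(AS.IV)** For some $s>q$, the regression function $m$ belongs to the class $\mathcal F(s,L)$ of functions $\alpha+\sum_dm_d$ with $\|m_d\|_{C^s}\le L$ and $\operatorname{Var}m_d^{(q)}(X_d)\ge1/L$ for all $d$.

The triweight kernel satisfies (AS.I). Concurvity is absent whenever there is a positive joint density on the cube. The variance condition in (AS.IV) is a uniform version of the condition in [18] that the second derivatives are not constant. The classes $\mathcal F(s,L)$ decrease as $s$ increases.

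Let $\mathbf S_d$ be the $n\times n$ local polynomial smoother matrix of degree $p$ for the $d$th covariate, with bandwidth $h_d$. Let $\mathbf C=\mathbf I-\mathbf 1\mathbf 1^T/n$. The backfitting estimator solves the normal equations

$$\hat{\mathbf m}_d+\mathbf C\mathbf S_d\sum_{k\ne d}\hat{\mathbf m}_k=\mathbf C\mathbf S_d\mathbf Y,\qquad d=1,\dots,D.\tag{2}$$

Write its fitted values as $\mathbf W\mathbf Y=\bar Y\mathbf 1+\sum_d\hat{\mathbf m}_d$, where $\mathbf W$ depends on $h=(h_1,\dots,h_D)$. Let $\mathbf m=E(\mathbf Y|\mathbf X)$, let $\|a\|_n^2=a^Ta/n$, and let $\|\cdot\|_F$ be the Frobenius norm. Then

$$\operatorname{MASE}(h)=E(\|\mathbf W\mathbf Y-\mathbf m\|_n^2\mid\mathbf X)=\|(\mathbf W-\mathbf I)\mathbf m\|_n^2+\frac{\sigma^2}n\|\mathbf W\|_F^2.\tag{3}$$

The target $h_{MASE}$ minimizes (3) over

$$H_n=[n^{-a_1},n^{-a_2}]^D,\qquad 0<a_2<\frac1{2q+1}<a_1<\frac13 .$$

Relative error is measured by $\Delta(h,h')=\max_d|\log(h_d/h_d')|$. If a required matrix inverse fails to exist, the target and the selectors may be defined arbitrarily. This has probability tending to zero.

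To describe the first-order behavior of (3), let $\Gamma$ act on tuples of square integrable, mean-zero functions by

$$(\Gamma\varphi)_d(x)=E\Big\{\sum_k\varphi_k(X_k)\Bigm|X_d=x\Big\}.$$

It is self-adjoint on these tuples, with quadratic form $E\{\sum_d\varphi_d(X_d)\}^2$. By (AS.II), it is injective and $\Gamma-I$ is compact. Hence $\lambda I\le\Gamma\le DI$ for some $\lambda>0$. Put

$$v_d=m_d^{(q)},\qquad \tilde v_d=v_d-Ev_d(X_d),\qquad \theta_{dk}=\int\tilde v_d\,\{(\Gamma^{-1})_{dk}\tilde v_k\}\,f_d .$$

The eigenvalues of $(\theta_{dk})$ lie between $1/(DL)$ and $L^2/\lambda$.

Let $K_{(p)}$ be the usual interior equivalent kernel, $R_K=\int K_{(p)}^2$, and $c_K=\int u^qK_{(p)}(u)\,du/q!$. The number $-q!c_K$ is the value at zero of the monic orthogonal polynomial of degree $q$ for $K$. That polynomial is even and has simple zeros, so $c_K\ne0$. Define

$$\operatorname{AMASE}(h)=c_K^2\sum_{d,k}\theta_{dk}h_d^qh_k^q+\sigma^2R_K\sum_d\frac1{nh_d},\tag{4}$$

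and write $\partial_d=h_d\,\partial/\partial h_d$.

**Theorem 2.1** *Assume (AS.I)–(AS.IV). There are events $\mathcal E_n$, determined by $\mathbf X$, with $P(\mathcal E_n)\to1$, and constants $b>1$ and $c,C>0$, such that the following hold on $\mathcal E_n$ for large $n$, uniformly over $\mathcal F(s,L)$.*

*(a) Equations (2) have a unique solution for every $h\in H_n$, and $\operatorname{MASE}/\operatorname{AMASE}\to1$ uniformly on $H_n$.*

*(b) Every $h\in H_n$ with $\operatorname{MASE}(h)\le3\operatorname{MASE}(h_0,\dots,h_0)$ is interior to $H_n^0=[h_0/b,bh_0]^D$.*

*(c) The minimizer $h_{MASE}$ is unique, and for $h\in H_n^0$,*

$$c\,\Delta(h,h_{MASE})\le h_0^{-2q}\max_d|\partial_d\operatorname{MASE}(h)|\le C\,\Delta(h,h_{MASE}).\tag{5}$$

We use (4) only to locate the minimum and control the curvature. The selector estimates (3) itself.

### 2.2 Estimation of the Derivatives and the Variance

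The case $p=1$ shows what a pilot estimator must do. Changing a component by $u$ changes $\int(m_d'')^2$ by $2\int m_d''u''+\int(u'')^2$. The quadratic term calls for an undersmoothed pilot. The linear term, after integration by parts, contains $u'(0)$ and $u'(1)$, and these call for a larger bandwidth. We therefore use one pilot bandwidth near the endpoints and another in the interior.

**Step I.** Fit (1) by least squares, with an intercept and with components that are continuous, piecewise linear on $\lceil n^{1/4}\rceil$ equal cells, and of integral zero. Denote the tuple of fitted components by $\Lambda\mathbf Y$. Let $\hat\sigma^2$ be the residual sum of squares divided by the residual degrees of freedom.

An undersmoothed series fit followed by kernel smoothing also appears in Horowitz and Mammen [11] and Wang and Yang [20].

Fix an integer $\ell\ge s$. Let $\Phi$ be a smooth even function supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\ell$, and put $\Phi_g=g^{-1}\Phi(\cdot/g)$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,1/2]$ and to one on $[1,\infty)$. Set

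$$g_1=\tfrac12n^{-1/(2s+1)},\qquad g_2=\tfrac18n^{-2/(4s+1)},\qquad \chi(x)=\zeta\Big(\frac x{g_1}\Big)\zeta\Big(\frac{1-x}{g_1}\Big).$$

On each of the strips $[0,g_1]$ and $[1-g_1,1]$, let $\pi u$ be the $L^2$ projection of $u$ onto polynomials of degree at most $\ell$. Define

$$Au=\chi\cdot(\Phi_{g_2}*u)^{(q)}+(1-\chi)\cdot(\pi u)^{(q)}.\tag{6}$$

Since $g_2\le g_1/4$, this uses only values of $u$ in $[0,1]$.

**Step II.** If $s>q+1/4$, estimate $v_d$ by $A(\Lambda\mathbf Y)_d$. Integrate each estimate $q$ times from zero, add the results, and evaluate the sum at the design points. Call this vector $\mathbf U\mathbf Y$. If $s\le q+1/4$, take $\mathbf U=\mathbf I$.

### 2.3 The Plug-in Bandwidth Estimator

**Step III.** Let $\hat h^{(s)}$ be a measurable minimizer over $H_n$ of

$$\widehat{\operatorname{MASE}}(h)=\|(\mathbf W-\mathbf I)\mathbf U\mathbf Y\|_n^2+\frac{\hat\sigma^2}n\Big\{\|\mathbf W\|_F^2-\|(\mathbf W-\mathbf I)\mathbf U\|_F^2\Big\}.\tag{7}$$

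This is a double smoothing criterion in the sense of Härdle *et al.* [9], with the contribution of the pilot's variance subtracted. For $\mathbf U=\mathbf I$ it is Mallows' criterion. Define

$$\rho(s)=\min\Big\{\frac{s-p}{2s+1},\ \max\Big(\frac1{4q+2},\frac{4(s-q)}{4s+1}\Big)\Big\}.\tag{8}$$

**Theorem 2.2** *Under (AS.I)–(AS.IV), there is a constant $C$ such that, for every $x>0$,*

$$\limsup_{n\to\infty}\ \sup_{m\in\mathcal F(s,L)}P\big\{\Delta(\hat h^{(s)},h_{MASE})>x\,n^{-\rho(s)}\big\}\le Cx^{-2}.$$

*In particular, $(\hat h_d^{(s)}-h_{d,MASE})/h_{d,MASE}=O_p(n^{-\rho(s)})$ for $d=1,\dots,D$.*

### 2.4 A Matching Lower Bound

The next result applies to every design allowed by (AS.II). As in Hall and Marron [7], we reduce bandwidth selection to a testing problem. One family of alternatives is of the type used for quadratic functionals in [2] and [5]. The other perturbs a component at an endpoint.

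**Theorem 2.3** *Assume (AS.I)–(AS.III), with Gaussian errors. There is $L_0$, depending only on $p$ and the design distribution, such that for all $L\ge L_0$ and $s>q$ there is $c>0$ with*

$$\liminf_{n\to\infty}\ \inf_{\tilde h}\ \sup_{m\in\mathcal F(s,L)}P\big\{\Delta(\tilde h,h_{MASE})\ge c\,n^{-\rho(s)}\big\}\ge\frac15 .$$

*The infimum is over all selectors, including those that know $\sigma^2$, $s$, $L$ and the design distribution.*

Setting $p=1$ in (8) gives three regimes.

**Corollary 2.1** *Under the conditions of Theorem 2.3, the minimax relative rate for local linear backfitting is $n^{-\rho(s)}$, where*

$$\rho(s)=\begin{cases}1/10,&2<s\le9/4,\\ 4(s-2)/(4s+1),&9/4\le s\le(9+\sqrt{193})/8,\\ (s-1)/(2s+1),&s\ge(9+\sqrt{193})/8\approx2.86.\end{cases}$$

Three derivatives thus suffice for the rate $n^{-2/7}$, and the four derivatives used in [18] give $n^{-1/3}$. The exponent exceeds $2/5$ for $s>7$ and increases to $1/2$ without reaching it. In the last regime, selecting the bandwidth is as hard as estimating the slope of a component at an endpoint. This is so even when $D=1$.

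## 3 An Automated Bandwidth Selection Algorithm

Steps I–III use $s$. The comparison method of Lepskii [13] replaces it by the upper bound $\ell$.

1. Let $s_j=q+1/4+j/\log n$, for all integers $j\ge0$ with $s_j\le\ell$, and compute each $\hat h^{(s_j)}$.
2. Let $\hat\jmath$ be the largest $j$ such that $\Delta(\hat h^{(s_j)},\hat h^{(s_i)})\le2n^{-\rho(s_i)}\log n$ for all $i\le j$.
3. Solve (2) with $\hat h=\hat h^{(s_{\hat\jmath})}$.

**Theorem 3.1** *Under (AS.I)–(AS.IV), for every $s\in(q,\ell]$,*

$$\Delta(\hat h,h_{MASE})=O_p(n^{-\rho(s)}\log n)$$

*uniformly over $\mathcal F(s,L)$.*

We do not claim that the logarithmic factor is the smallest possible. The results concern the solution of (2), however it is computed. Minimizing (7) takes more computation than the explicit rule of [18], and its finite-sample performance is not studied here.

## A Appendix: Proofs

### A.1 Notation and the design event

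Constants $c,C$ do not depend on $n$, $h$, the realized design, or $m\in\mathcal F(s,L)$. All estimates are for large $n$. Put

$$\bar h=\max_dh_d,\qquad \underline h=\min_dh_d,\qquad \tau(h)=\bar h^{2q}+\frac1{n\underline h},\qquad \operatorname{dist}(x)=\min(x,1-x).$$

Then $\operatorname{AMASE}\asymp\tau$.

For functions and tuples of functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $[0,1]$, and $\|\cdot\|_{Lip}$ is the supremum norm plus the Lipschitz constant. Vectors, including stacked vectors, carry the norm $\|\cdot\|_n$. Operator norms $\|\cdot\|$, Hilbert–Schmidt norms $\|\cdot\|_F$ and adjoints ${}^*$ refer to these spaces. We write $[\varphi]_d=(\varphi(X_{di}))_{i\le n}$. For a tuple $\varphi$, the vector $[\varphi]$ stacks the $[\varphi_d]_d$.

The notation $F=\mathcal O(r)$ means that $\partial^\nu F$ is bounded by $Cr$ for **every** $\nu\in\{0,1,2\}^D$, where $\partial^\nu=\prod_d\partial_d^{\nu_d}$. The bound is entrywise or pointwise unless a norm is named. By Leibniz's rule such bounds multiply. If $F=\mathcal O(1)$ in an operator norm and $F^{-1}$ is bounded, then $F^{-1}=\mathcal O(1)$.

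Let $P_n$ be the empirical distribution of the design. Let $\mathcal E_n$ be the event that, for all $d\ne k$ and all intervals $I,J\subset[0,1]$,

$$|(P_n-P)(X_d\in I,X_k\in J)|\le C\big\{(|I||J|\log n/n)^{1/2}+\log n/n\big\},$$

and that the same holds for single covariates, with $|J|=1$. Apply Bernstein's inequality to the $O(n^4)$ rectangles with corners on a grid of mesh $1/n$, and bracket the other rectangles by these. This gives $P(\mathcal E_n)\to1$ for large $C$. **From now on we condition on a design in $\mathcal E_n$.**

Suppose that $|I||J|\ge\log n/n$, and that $u,w$ vanish outside $I,J$ and have supremum norm and total variation at most one. Writing $u$ and $w$ as signed mixtures of indicators of subintervals gives

$$|(P_n-P)\{u(X_d)w(X_k)\}|\le C(|I||J|\log n/n)^{1/2}.\tag{9}$$

Also, at most $Cn|I||J|$ design points fall in $I\times J$. We refer to this bound as *counting*.

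Let $\Pi_{dk}\varphi(x)=E\{\varphi(X_k)|X_d=x\}$, so that $\Pi_{dd}=I$. Let $\psi$ have bounded variation and support in $[-1,1]$. Since $a_1<1/3$, we have $\{\log n/(nh_d)\}^{1/2}\le h_d$. Hence (9) and the Lipschitz conditions give, uniformly in $x$,

$$\frac1{nh_d}\sum_j\psi\Big(\frac{X_{dj}-x}{h_d}\Big)\varphi(X_{kj})=f_d(x)\,\Pi_{dk}\varphi(x)\int_0^1\psi\Big(\frac{y-x}{h_d}\Big)\frac{dy}{h_d}+O(h_d\|\varphi\|_{Lip}).\tag{10}$$

Applying $\partial_d$ to the sum and to the integral replaces $\psi(z)$ by $-\{z\psi(z)\}'$. The remainder is therefore $\mathcal O(h_d\|\varphi\|_{Lip})$ whenever two such operations preserve bounded variation, as they do for a polynomial times $K$.

Finally, $\|\Pi_{dk}\varphi\|_{Lip}\le C\|\varphi\|$ for $d\ne k$. The identity $\Gamma^{-1}-I=-(\Gamma-I)\Gamma^{-1}$ then gives

$$\|\Gamma^{-1}\varphi-\varphi\|_{Lip}\le C\|\varphi\|.\tag{11}$$

### A.2 The backfitting operator

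For a Lipschitz function or tuple $\varphi$, put

$$\epsilon_\varphi(x)=\bar h\|\varphi\|_{Lip}+\|\varphi\|_\infty1\{\operatorname{dist}(x)\le2\bar h\}.$$

**Lemma A.1** *On $H_n$, the matrix $\mathbf S_d$ exists and has entries $n^{-1}w_d(X_{di},X_{dj})$. If $u^{(q)}\in L^2$, then $(\mathbf S_d-\mathbf I)[u]_d=P_du^{(q)}$, where $(P_dv)_i=\int_0^1\kappa_d(X_{di},t)v(t)\,dt$. Both kernels vanish when their arguments are more than $h_d$ apart, and $w_d=\mathcal O(h_d^{-1})$, $\kappa_d=\mathcal O(h_d^p)$. If $\operatorname{dist}(x)>h_d$, then*

$$w_d(x,y)=\frac{K_{(p)}((y-x)/h_d)}{h_df_d(x)}+\mathcal O(1).\tag{12}$$

*For Lipschitz $\varphi$,*

$$\mathbf S_d[\varphi]_k=[\Pi_{dk}\varphi]_d+\mathcal O([\epsilon_\varphi]_d),\qquad \mathbf S_d^T[\varphi]_d=[\varphi]_d+\mathcal O([\epsilon_\varphi]_d),\tag{13}$$

$$P_d\varphi=c_Kh_d^q[\varphi]_d+\mathcal O(h_d^q[\epsilon_\varphi]_d),\qquad P_d^*[\varphi]_d=c_Kh_d^qf_d\varphi+\mathcal O(h_d^q\epsilon_\varphi).\tag{14}$$

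**Proof:** Let $r(z)=(1,z,\dots,z^p)^T$. Then

$$w_d(x,y)=h_d^{-1}e_1^T\hat N(x)^{-1}(rK)\Big(\frac{y-x}{h_d}\Big),\qquad \hat N(x)=\frac1{nh_d}\sum_j(rr^TK)\Big(\frac{X_{dj}-x}{h_d}\Big).$$

By (10),

$$\hat N(x)=f_d(x)\int_{-x/h_d}^{(1-x)/h_d}rr^TK+\mathcal O(h_d).$$

The integral is $\mathcal O(1)$. It is uniformly positive definite because its range contains $[0,1]$ or $[-1,0]$. This gives the assertions about $w_d$, with $K_{(p)}=e_1^T(\int rr^TK)^{-1}rK$.

The smoother reproduces polynomials of degree $p$, and $p$ is odd. Taylor's formula with integral remainder therefore gives the representation by $P_d$, with

$$\kappa_d(x,t)=\frac1n\sum_jw_d(x,X_{dj})\frac{|X_{dj}-t|^p}{p!}1\{t\text{ lies between }x\text{ and }X_{dj}\}.$$

Only $w_d$ depends on $h_d$, so counting gives $\kappa_d=\mathcal O(h_d^p)$. For $\operatorname{dist}(x)>h_d$, insert (12) and apply (10) to each $h_d$-derivative of the sum. The Taylor factor divided by $h_d^p$ has uniformly bounded variation on the kernel window. We obtain

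$$\kappa_d(x,t)=h_d^p\Psi\Big(\frac{t-x}{h_d}\Big)+\mathcal O(h_d^q),\qquad \Psi(z)=\int_{|z|}^\infty\frac{(u-|z|)^p}{p!}K_{(p)}(u)\,du.$$

Here $\int\Psi=c_K$, and $\Psi$ is a three times continuously differentiable function of $|z|$.

Within $2\bar h$ of an endpoint, (13) and (14) follow from the bounds on the kernels and counting. Elsewhere, insert the expansions of $w_d$ and $\kappa_d$. Integrate directly for $P_d\varphi$, and apply (10) to the other three expressions. For $\mathbf S_d^T$, (10) is applied to $\varphi/f_d$. ∎

The Schur test and counting now give $\mathbf S_d=\mathcal O(1)$ and $P_d=\mathcal O(h_d^q)$ in operator norm, and $\mathbf S_d=\mathcal O(h_d^{-1/2})$ in Frobenius norm.

Write the matrix of (2) as $\mathbf M=\mathbf I+\mathbf N$. The blocks of $\mathbf N$ are $\mathbf N_{dk}=\mathbf C\mathbf S_d$ for $k\ne d$, and zero for $k=d$. Let $\boldsymbol\Sigma=(\mathbf I,\dots,\mathbf I)$ add the blocks of a stacked vector.

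**Lemma A.2** *On $H_n$, the entries of $\mathbf N^2$ are $\mathcal O(1/n)$, the matrix $\mathbf M$ is invertible, and $\mathbf M^{-1}$ and $\mathbf W$ are $\mathcal O(1)$ in operator norm. Moreover, $\mathbf W=\mathcal O(\underline h^{-1/2})$ in Frobenius norm, $\operatorname{tr}\mathbf W=\mathcal O(\underline h^{-1})$, and*

$$\|\mathbf W\|_F^2=R_K\sum_dh_d^{-1}+\mathcal O(\underline h^{-1/2}).\tag{15}$$

**Proof:** Since $\mathbf S_d\mathbf 1=\mathbf 1$, we have $\mathbf C\mathbf S_d\mathbf C=\mathbf C\mathbf S_d$. The blocks of $\mathbf N^2$ are thus sums of matrices $\mathbf C\mathbf S_d\mathbf S_k$ with $d\ne k$. Counting on $2h_d\times2h_k$ rectangles shows that their entries are $\mathcal O(1/n)$.

By (9) and (12), uniformly when $X_{di}$ and $X_{kj}$ are more than $2\bar h$ from the endpoints,

$$n(\mathbf S_d\mathbf S_k)_{ij}=\frac{f_{dk}(X_{di},X_{kj})}{f_d(X_{di})f_k(X_{kj})}+o(1).$$

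This approximation goes back to [17]. The excluded rows and columns form a fraction $O(\bar h)$, so the resulting approximation to $\mathbf S_d\mathbf S_k$ has error $o(1)$ in Frobenius norm. Consequently, for each stacked vector $a$ with $\|a\|_n=1$ there is a mean-zero tuple $\varphi$ such that

$$\|\varphi\|_{Lip}\le C,\qquad \|\mathbf N^2a-[\varphi]\|_n=o(1),$$

uniformly in $a$. Here (9) lets us replace empirical centering by population centering.

We finish with an argument from collectively compact approximation (Anselone [1]). Put $y=\mathbf Ma$. Since $a=(\mathbf I-\mathbf N)y+\mathbf N^2a$,

$$\|a-[\varphi]\|_n\le C\|y\|_n+o(1).$$

By (13), $\|\mathbf M[\varphi]-[\Gamma\varphi]\|_n=o(1)$. Using (9) and $\Gamma\ge\lambda I$, we get

$$\lambda\|[\varphi]\|_n\le\|\mathbf M[\varphi]\|_n+o(1)\le C\|y\|_n+o(1).$$

Hence $1\le C\|y\|_n+o(1)$, which proves the assertions about operator norms.

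The identity $\mathbf M^{-1}=\mathbf I-\mathbf M^{-1}\mathbf N$ gives

$$\mathbf W=\frac{\mathbf 1\mathbf 1^T}n+\sum_d\mathbf C\mathbf S_d-\boldsymbol\Sigma\mathbf M^{-1}\Big(\sum_{k\ne d}\mathbf C\mathbf S_d\mathbf S_k\Big)_{d\le D}.$$

Thus $\mathbf W-\sum_d\mathbf S_d=\mathcal O(1)$ in Frobenius norm. The trace bound follows from $\operatorname{tr}\mathbf S_d=\mathcal O(1/h_d)$ and the inequality $|\operatorname{tr}(F_1F_2F_3)|\le\|F_1\|\|F_2\|_F\|F_3\|_F$.

For $d\ne k$, counting gives $\operatorname{tr}(\mathbf S_d^T\mathbf S_k)=\mathcal O(1)$. Applying (12) and (10) to the interior rows of $\mathbf S_d$, and counting to the others, gives

$$\|\mathbf S_d\|_F^2=\frac{R_K}{nh_d}\sum_i\frac1{f_d(X_{di})}+\mathcal O(1)=\frac{R_K}{h_d}+\mathcal O(1).$$

These estimates prove (15). ∎

Let $\mathbf u$ be the vector of values of an additive function whose components have $q$th derivatives $v=(v_d)$. Subtracting its empirically centered components from the solution of (2) with data $\mathbf u$ shows that

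$$(\mathbf W-\mathbf I)\mathbf u=Bv,\qquad B=\boldsymbol\Sigma\mathbf M^{-1}\mathbf CP,\tag{16}$$

where $P=\operatorname{diag}(P_d)$ and $\mathbf C$ acts on each block. Put $G=B^*B$. Then $B=\mathcal O(\bar h^q)$ and $G=\mathcal O(\bar h^{2q})$ in operator norm. Define

$$\beta=c_K\Gamma^{-1}(h_d^q\tilde v_d)_{d\le D},\qquad (G^0v)_d=c_Kh_d^qf_d\beta_d.$$

The quantity $\langle v,G^0v\rangle=E\{\sum_d\beta_d(X_d)\}^2$ is the first term of (4).

Part (b) of the next lemma is the main technical step. It approximates $Gv$ pointwise, together with its bandwidth derivatives, and confines the large errors to a thin boundary layer.

**Lemma A.3** *(a) Uniformly over $H_n$ and $\mathcal F(s,L)$, $\langle v,Gv\rangle=\langle v,G^0v\rangle+o(\bar h^{2q})$.*

*(b) Fix $b>1$ and let $h\in[h_0/b,bh_0]^D$. Let $h_0\le\delta\le1$, and let $v$ be any tuple with $|v_d|\le1$ and $|v_d(x)-v_d(y)|\le\delta$ for $|x-y|\le h_0$. Then, uniformly in $v$ and $\delta$,*

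$$(Gv-G^0v)_d(x)=\mathcal O\{h_0^{2q}\omega(x)\},\qquad \omega(x)=\delta+e^{-\operatorname{dist}(x)/h_0}.\tag{17}$$

**Proof:** First let $v$ be Lipschitz. By (11), $\beta$ is $\mathcal O(\bar h^q\|v\|_\infty)$ in supremum norm and $\mathcal O(\bar h^q\|v\|_{Lip})$ in Lipschitz norm. We claim that every block of

$$\mathbf CPv-\mathbf M[\beta]\qquad\text{and}\qquad\boldsymbol\Sigma^T\boldsymbol\Sigma[\beta]-\mathbf M^T[\beta]\tag{18}$$

is $\mathcal O(\bar h^q\sum_k[\epsilon_v]_k)$. For the first vector, use (13), (14) and $(\Gamma\beta)_d=c_Kh_d^q\tilde v_d$. The $d$th block of the second is

$$\sum_{k\ne d}\big([\beta_k]_k-\mathbf S_k^T\mathbf C[\beta_k]_k\big),$$

to which (13) applies. In both cases, centering adds only $\mathcal O(\bar h^{q+1}\|v\|_{Lip})$, by (9) and counting.

(a) Replace $v$ by its piecewise linear interpolant on $\lceil\log n\rceil$ equal cells. This changes $v$ by $o(1)$ uniformly, and hence changes both quadratic forms by $o(\bar h^{2q})$. The interpolant has Lipschitz norm $O(\log n)$. By (18) and Lemma A.2, $\|Bv-\boldsymbol\Sigma[\beta]\|_n=o(\bar h^q)$. By (9), $\|\boldsymbol\Sigma[\beta]\|_n^2=\langle v,G^0v\rangle+o(\bar h^{2q})$.

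(b) Put $\Omega_i=\sum_k\omega(X_{ki})$ and $\|a\|_\Omega=\max_i|a_i|/\Omega_i$, with a further maximum over blocks for stacked vectors. The function $\omega$ changes by a bounded factor over distances $O(h_0)$, and $\int\omega\le3\delta$. Counting on cells of side comparable to $h_0$ therefore gives

$$\frac1n\sum_j\Omega_j\le C\delta,\qquad \frac1{nh_0}\sum_j\Omega_j1\{|X_{dj}-x|\le bh_0\}\le C\omega(x).\tag{19}$$

Since $\Omega_i\ge\delta$, any matrix with entries $O(1/n)$ is bounded in the operator norm induced by $\|\cdot\|_\Omega$. By (19), the matrices $\mathbf C,\mathbf S_d,\mathbf S_d^T$ are $\mathcal O(1)$ in that norm, and

$$|(\partial^\nu P_d^*)a|\le Ch_0^q\|a\|_\Omega\,\omega .$$

Now write

$$\mathbf M^{-1}=\mathbf I-\mathbf N+\mathbf N^2-\mathbf N^3+\mathbf N^2\mathbf M^{-1}\mathbf N^2.$$

The rows and columns of $\mathbf N^2$ have Euclidean length $O(n^{-1/2})$, so the last matrix has entries $O(1/n)$. Thus $\mathbf M^{-1}$ and $\mathbf M^{-T}$ are bounded, and hence $\mathcal O(1)$, in the $\Omega$ operator norm.

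Interpolate $v$ linearly on $\lceil1/h_0\rceil$ equal cells. The interpolation error is at most $\delta$. By the bounds just proved and (11), its images under $G$ and $G^0$ are $\mathcal O(h_0^{2q}\omega)$. We may therefore assume that $\|v\|_{Lip}\le C\delta/h_0$, in which case $\epsilon_v\le C\omega$. The two estimates for (18) give, in turn,

$$Bv=\boldsymbol\Sigma[\beta]+\mathcal O(h_0^q),\qquad \mathbf C\mathbf M^{-T}\boldsymbol\Sigma^TBv=[\beta]+\mathcal O(h_0^q),$$

both in $\|\cdot\|_\Omega$. Apply $P^*$ to the second identity and use (14). ∎

**Proof of Theorem 2.1:** Part (a) follows from Lemma A.2, (16) and Lemma A.3(a).

We have $\tau(h_0,\dots,h_0)=2h_0^{2q}$, while $\tau(h)\ge bh_0^{2q}$ outside the interior of $H_n^0$. Since $\operatorname{MASE}\asymp\tau$, part (b) holds for large $b$.

For (c), let $\gamma=\min(1,s-q)$ and apply Lemma A.3(b) to $v/L$, with $\delta=h_0^\gamma$. Together with (15), it gives

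$$h_0^{-2q}(\operatorname{MASE}-\operatorname{AMASE})=\mathcal O(h_0^\gamma+h_0^{1/2})\quad\text{on }H_n^0.$$

In the coordinates $y_d=(h_d/h_0)^q$, which range over a fixed compact cube,

$$h_0^{-2q}\operatorname{AMASE}=c_K^2\sum_{d,k}\theta_{dk}y_dy_k+\sigma^2R_K\sum_dy_d^{-1/q}.$$

The eigenvalues of its Hessian lie between positive constants. The same is therefore true for $h_0^{-2q}\operatorname{MASE}$. Its minimizer is unique and, by (b), interior. Integrating the Hessian along a segment from the minimizer proves (5). ∎

### A.3 The upper bounds

**Lemma A.4** *(a) The map $\Lambda$ is well defined, $\|\Lambda\|\le C$, and $E\{(\hat\sigma^2-\sigma^2)^2|\mathbf X\}\le C/n$. Up to additive constants, $\Lambda\mathbf m=(m_d)_d+z$ with $\|z\|\le Cn^{-1/2}$.*

*(b) Let $q+1/4<s\le\ell$ and $e_d=Am_d-v_d$. Then*

$$\|A\|\le Cg_2^{-q},\qquad\|A\|_F\le Cg_2^{-q-1/2},\qquad\|e_d\|^2\le C(g_1^{s-p}+g_2^{2(s-q)}).$$

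*(c) Suppose also that $|\psi|\le1$, and that $|\psi(x)-\psi(y)|\le\eta$ whenever $x,y\in[g_1/4,1-g_1/4]$ and $|x-y|\le g_2$. Then*

$$\|A^*\psi\|\le C(g_1^{1/2-q}+\eta g_2^{-q}),\qquad|\langle\psi,e_d\rangle|\le C(g_1^{s-p}+\eta g_2^{s-q}).$$

*The constants in (b) and (c) are uniform in $s$.*

**Proof:** (a) Let $k_n=\lceil n^{1/4}\rceil$, and let $u=\alpha+\sum_du_d$ belong to the space of Step I. Since $\Gamma\ge\lambda I$ and $\int u_d=0$,

$$Eu^2\asymp\alpha^2+\sum_d\|u_d\|^2.$$

On a cell $I$, the supremum and the variation of $u_d$ are at most $Ck_n^{1/2}\|u_d1_I\|$. Summing (9) over cells and pairs of cells gives

$$|(P_n-P)u^2|\le Ck_n(\log n/n)^{1/2}Eu^2=o(Eu^2).$$

Thus $\Lambda$ exists and is bounded. The linear interpolant of $m_d$ has uniform error at most $Ck_n^{-2}\le Cn^{-1/2}$, which proves the assertion about $z$.

For every matrix $\mathbf V$, (AS.III) gives

$$\operatorname{Var}(\boldsymbol\varepsilon^T\mathbf V\boldsymbol\varepsilon)\le C\|\mathbf V\|_F^2.\tag{20}$$

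The residual projection $\mathbf Q$ has $\operatorname{tr}\mathbf Q\ge n/2$ and $\mathbf m^T\mathbf Q\mathbf m\le C$. Expanding $\hat\sigma^2=\mathbf Y^T\mathbf Q\mathbf Y/\operatorname{tr}\mathbf Q$ and using (20) completes (a).

(b) The first term of (6) has a kernel of size $O(g_2^{-q-1})$ on a band of width $2g_2$. The second has bounded rank and, by scaling, norm $O(g_1^{-q})$. This gives the two bounds on $A$. Taylor's theorem gives $|e_d|\le Cg_1^{s-q}$ on the strips and $|e_d|\le Cg_2^{s-q}$ elsewhere. Finally, $g_1^{2(s-q)+1}\le g_1^{s-p}$.

(c) The second term of (6) contributes at most $Cg_1^{-q}\|(1-\chi)\psi\|\le Cg_1^{1/2-q}$ to $\|A^*\psi\|$. The first contributes $(\Phi_{g_2})^{(q)}*(\chi\psi)$. This function vanishes outside $[g_1/4,1-g_1/4]$, and inside it equals

$$\psi\cdot(\Phi_{g_2}*\chi^{(q)})+O(\eta g_2^{-q}).$$

Since $\|\chi^{(q)}\|\le Cg_1^{1/2-q}$, the first bound follows.

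The strips contribute $O(g_1^{s-p})$ to $\langle\psi,e_d\rangle$. On $J=[g_1,1-g_1]$, the function $e_d$ is the derivative of

$$\Phi_{g_2}*m_d^{(p)}-m_d^{(p)}=O(g_2^{s-p}).$$

Let $\bar\psi(x)$ be the average of $\psi$ over $[x-g_2,x+g_2]$. On $J$ we have $|\bar\psi|\le1$, $|\psi-\bar\psi|\le\eta$ and $|\bar\psi'|\le\eta/g_2$. Replacing $\psi$ by $\bar\psi$ and integrating by parts gives

$$\Big|\int_J\psi e_d\Big|\le C(g_2^{s-p}+\eta g_2^{s-q}).\qquad∎$$

**Proof of Theorem 2.2:** Put $r_n=n^{-\rho(s)}$ and $\|Z\|_{\mathbf X}=E(Z^2|\mathbf X)^{1/2}$. We will show that $\widehat{\operatorname{MASE}}-\operatorname{MASE}$ equals, up to a term free of $h$, a process $Z$ such that for all $\nu\in\{0,1,2\}^D$,

$$\|\partial^\nu Z\|_{\mathbf X}\le Cn^{-c}\tau(h)\ \text{ on }H_n,\qquad \|\partial^\nu Z\|_{\mathbf X}\le Cr_nh_0^{2q}\ \text{ on }H_n^0.\tag{21}$$

*Why (21) suffices.* Let $Q$ be a cube of fixed size in the coordinates $\log h_d$. The fundamental theorem of calculus, applied in each coordinate, gives

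$$\sup_Q|Z|\le C\sum_{\nu\in\{0,1\}^D}\int_Q|\partial^\nu Z|.$$

Cover $H_n$ by $O(\log^Dn)$ unit cubes contained in it. On each of them $\tau$ changes by a bounded factor. The first bound in (21) and Chebyshev's inequality show that $|Z|\le\operatorname{MASE}/2$ throughout $H_n$, except with conditional probability $O(n^{-c})$.

On this event, $\operatorname{MASE}(\hat h^{(s)})\le3\operatorname{MASE}(h_0,\dots,h_0)$. So $\hat h^{(s)}$ is interior to $H_n^0$, and $\partial_d\operatorname{MASE}=-\partial_dZ$ at that point. By (5),

$$\Delta(\hat h^{(s)},h_{MASE})\le Ch_0^{-2q}\max_d\sup_{H_n^0}|\partial_dZ|.$$

Apply the cube inequality to $\partial_dZ$ and use the second bound in (21). We obtain

$$P\{\Delta(\hat h^{(s)},h_{MASE})>xr_n\mid\mathbf X\}\le Cx^{-2}+Cn^{-c},\tag{22}$$

which implies the theorem.

To prove (21), put $\mathbf F=(\mathbf W-\mathbf I)\mathbf U$ and $\mathbf V=\mathbf F^T\mathbf F$. Then

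$$\begin{aligned}\widehat{\operatorname{MASE}}-\operatorname{MASE}={}&\big\{\|\mathbf F\mathbf m\|_n^2-\|Bv\|_n^2\big\}+\frac2n\boldsymbol\varepsilon^T\mathbf V\mathbf m\\&+\frac1n\big\{\boldsymbol\varepsilon^T\mathbf V\boldsymbol\varepsilon-\sigma^2\operatorname{tr}\mathbf V\big\}+\frac{\hat\sigma^2-\sigma^2}n\big\{\|\mathbf W\|_F^2-\operatorname{tr}\mathbf V\big\}.\end{aligned}$$

Call the four terms $Z_1,\dots,Z_4$.

*The case $s\le q+1/4$.* Here $Z_1=0$. In $Z_3$ and $Z_4$, replace $\mathbf V$ by $\mathbf V-\mathbf I=\mathbf W^T\mathbf W-\mathbf W-\mathbf W^T$. This changes their sum by a term free of $h$. Lemmas A.2 and A.4(a), together with (16) and (20), give

$$\|\partial^\nu Z\|_{\mathbf X}\le C\big(n^{-1/2}\bar h^q+n^{-1}\underline h^{-1/2}+n^{-3/2}\underline h^{-1}\big)\le C\underline h^{1/2}\tau(h).$$

Since $r_n=h_0^{1/2}$, this proves (21).

*The case $s>q+1/4$.* The choices of $g_1$ and $g_2$ give

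$$g_1^{s-p}\asymp n^{-1/2}g_1^{1/2-q}\le Cr_n,\qquad g_2^{2(s-q)}\asymp n^{-1}g_2^{-2q-1/2}\le Cr_n.\tag{23}$$

They also give $g_2\ge h_0/8$ and $n^{-1/2}\le Cg_2^s$.

Let $A$ act on tuples componentwise. By (16), $\mathbf F=BA\Lambda$ and $\mathbf V=\Lambda^*A^*GA\Lambda$. Since $A$ annihilates constants, Lemma A.4 and (23) give

$$A\Lambda\mathbf m=v+e+Az,\qquad \|e\|^2+\|Az\|^2+n^{-1}\|A\|^2\le Cr_n.$$

Fix $\nu$ and put $\phi=\partial^\nu Gv$. Recall that $\|\partial^\nu G\|\le C\tau$. Then

$$\begin{aligned}|\partial^\nu Z_1|&\le2|\langle\phi,e\rangle|+Cn^{-1/2}\|A^*\phi\|+C\tau r_n,\\ \|\partial^\nu Z_2\|_{\mathbf X}&\le Cn^{-1/2}\big(\|A^*\phi\|+\tau\|A\|\,\|e+Az\|\big),\\ \|\partial^\nu Z_3\|_{\mathbf X}&\le Cn^{-1}\tau\|A\|\,\|A\|_F\le C\tau r_n,\\ \|\partial^\nu Z_4\|_{\mathbf X}&\le Cn^{-1/2}\tau\big(1+n^{-1}\|A\|_F^2\big)\le C\tau r_n.\end{aligned}$$

The last line uses $g_2\ge h_0/8$. Adding these bounds,

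$$\|\partial^\nu Z\|_{\mathbf X}\le C\big\{|\langle\phi,e\rangle|+n^{-1/2}\|A^*\phi\|+\tau r_n\big\}.\tag{24}$$

As $\|\phi\|\le C\tau$, the right side is at most $C\tau r_n^{1/2}$. This proves the first bound in (21).

Now let $h\in H_n^0$ and $\gamma=\min(1,s-q)$. By (11) and (17), each $h_0^{-2q}\phi_d$ is a function of bounded $\gamma$-Hölder norm plus a remainder of size $O(h_0^\gamma+e^{-\operatorname{dist}(x)/h_0})$. Moreover,

$$g_1/h_0\ge\tfrac12n^{1/(2q+1)-1/(2q+3/2)},$$

so the remainder is $O(h_0^\gamma)=O(g_2^\gamma)$ on $[g_1/4,1-g_1/4]$. Lemma A.4(c) therefore applies to a fixed multiple of $h_0^{-2q}\phi_d$, with $\eta=g_2^\gamma$. It yields

$$|\langle\phi,e\rangle|+n^{-1/2}\|A^*\phi\|\le Ch_0^{2q}\big(g_1^{s-p}+g_2^{s-q+\gamma}\big).$$

The exponent $s-q+\gamma$ is either $2(s-q)$ or $s-p$. By (23), the right side is at most $Ch_0^{2q}r_n$. Substitution in (24) completes the proof. ∎

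**Proof of Theorem 3.1:** Let $j^*$ be the largest $j$ with $s_j\le s$, or zero if there is none. Bound (22) holds for $\hat h^{(s_j)}$, with $r_n=n^{-\rho(s_j)}$, uniformly over $j\le j^*$. For $j=0$, the argument for $\mathbf U=\mathbf I$ applies to every $s>q$. For $j\ge1$, we have $m\in\mathcal F(s_j,L)$, and the constants in Lemmas A.3(b) and A.4 and in (23) are uniform. Theorem 2.1 is needed only for the true $s$.

There are $O(\log n)$ indices. Taking $x=\log n$ in (22) shows that, with probability tending to one,

$$\Delta(\hat h^{(s_j)},h_{MASE})\le n^{-\rho(s_j)}\log n\qquad\text{for all }j\le j^*.$$

Since $\rho$ is nondecreasing, this implies $\hat\jmath\ge j^*$. The definition of $\hat\jmath$ then gives

$$\Delta(\hat h,h_{MASE})\le3n^{-\rho(s_{j^*})}\log n.$$

Finally, $\rho$ is Lipschitz and is constant on $(q,q+1/4]$, so $n^{-\rho(s_{j^*})}\le Cn^{-\rho(s)}$. ∎

### A.4 The lower bound

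**Proof of Theorem 2.3:** Let $\Xi w$ be the first coordinate of $\Gamma^{-1}(w-Ew(X_1),0,\dots,0)$. By (11) and $\Gamma\le DI$,

$$\|\Xi w-w\|_{Lip}\le C\|w\|,\qquad \int f_1\,w\,\Xi w\ge D^{-1}\operatorname{Var}w(X_1).$$

Choose an additive polynomial $m^\circ$ with $v_d(x)=(1-x)^k$ for all $d$. Since $v_1(0)=1$ and $\|v_1\|\to0$ as $k\to\infty$, we can fix $k\ge1$ with $\Xi v_1(0)\ge1/2$. Choose $L_0$ so that, for every $s>q$, the function $m^\circ+u(x_1)$ belongs to $\mathcal F(s,L_0)$ whenever $\|u\|_{C^s}\le1$ and $\|u^{(q)}\|_\infty$ is sufficiently small. All perturbations below satisfy these conditions for small $\epsilon$ and large $n$.

*Separation of the targets.* Let $h^\circ$ and $h^u$ be the MASE minimizers for $m^\circ$ and $m^\circ+u$. Put $w=u^{(q)}$, identified with the tuple $(w,0,\dots,0)$. The operator $\partial_*=\partial_1-\sum_{d\ge2}\partial_d$ annihilates $h_1^qh_d^q$ for $d\ge2$. For every tuple $v$, therefore,

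$$(\partial_*G^0v)_1=2qc_K^2h_1^{2q}f_1\,\Xi v_1.\tag{25}$$

The two MASE functions differ by $2\langle Gv,w\rangle+\langle Gw,w\rangle$, and the first has zero gradient at $h^\circ$. Applying (5) to $m^\circ+u$ gives

$$\Delta(h^\circ,h^u)\ge ch_0^{-2q}\big|2\langle\partial_*Gv,w\rangle+\langle\partial_*Gw,w\rangle\big|,\tag{26}$$

with the operators evaluated at $h^\circ$.

*Reduction to testing.* Suppose that a nonrandom finite family of perturbations has the following properties for every design in $\mathcal E_n$:

(i) at least half of its members satisfy $\Delta(h^\circ,h^u)\ge2r$;

(ii) given $\mathbf X$, the uniform mixture of their data distributions is within total variation distance $1/20$ of the distribution under $m^\circ$.

For any selector $\tilde h$, the event $\Delta(\tilde h,h^\circ)<r$ forces an error of at least $r$ under every member described in (i). Hence the conditional probability of such an error under $m^\circ$, plus its average over the family, is at least $1-1/20-1/2$. After integration over $\mathbf X$, the largest error probability is at least $(9/40)P(\mathcal E_n)$, which eventually exceeds $1/5$. We construct two such families.

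*An endpoint perturbation.* Let $\psi$ be smooth on $[0,\infty)$ and vanish on $[1,\infty)$, with $\int_0^1\psi^{(q)}=-\psi^{(p)}(0)=1$. Take the single perturbation

$$u(x)=\epsilon g^s\psi(x/g),\qquad g=n^{-1/(2s+1)}.$$

Since $s>q$, we have $h_0=o(g)$. Apply (17) to a fixed multiple of $v$, with $\delta=h_0$, and use (25). This gives

$$\langle\partial_*Gv,w\rangle=2qc_K^2(h_1^\circ)^{2q}\{f_1(0)\,\Xi v_1(0)+o(1)\}\,\epsilon g^{s-p}+O(h_0^{2q+1}g^{s-q}).$$

The remainder is $o(h_0^{2q}g^{s-p})$, and so is $|\langle\partial_*Gw,w\rangle|\le Ch_0^{2q}g^{2(s-q)+1}$. By (26), property (i) holds with $r\asymp n^{-(s-p)/(2s+1)}$.

By counting, the conditional Kullback–Leibler divergence is

$$\frac1{2\sigma^2}\sum_iu(X_{1i})^2\le C\epsilon^2ng^{2s+1}=C\epsilon^2.$$

Pinsker's inequality gives (ii) for small $\epsilon$.

*Oscillating perturbations.* Let $s\ge q+1/4$. For a large constant $T$, put $N=\lfloor n^{2/(4s+1)}/T\rfloor$ and $g=1/N$, so that $g\ge Th_0$. Now let $\psi\ne0$ be smooth with compact support in $(0,1)$, and take

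$$u_\xi=\sum_{j=0}^{N-1}\xi_ju_j,\qquad u_j(x)=\epsilon g^s\psi(x/g-j),\qquad\xi\in\{-1,1\}^N.$$

The derivative $w_\xi=u_\xi^{(q)}$ has integral zero, so

$$\operatorname{Var}w_\xi(X_1)\ge(\min f_1)\|w_\xi\|^2\ge c\epsilon^2g^{2(s-q)}.$$

Apply (17) to $w_\xi/(C\epsilon g^{s-q})$, with $\delta=h_0/g$, and use (25). We get

$$\langle\partial_*Gw_\xi,w_\xi\rangle\ge(c-C/T)\,h_0^{2q}\epsilon^2g^{2(s-q)},$$

where $c$ and $C$ do not depend on $T$ or $\epsilon$. Fix $T>2C/c$. The other term in (26) is odd in $\xi$, so it is nonnegative for at least half of the sign vectors. Thus (i) holds with $r\asymp n^{-4(s-q)/(4s+1)}$.

Put $b_j=\sigma^{-2}\sum_iu_j(X_{1i})^2$. Counting gives $b_j\le C\epsilon^2ng^{2s+1}$. The $u_j$ have disjoint supports, so the conditional chi-squared divergence of the mixture from the distribution under $m^\circ$ is

$$\prod_j\cosh b_j-1\le\exp(C\epsilon^4n^2g^{4s+1})-1\le\exp\{C\epsilon^4(2T)^{4s+1}\}-1.$$

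This gives (ii) for small $\epsilon$.

For $s\ge q+1/4$, the larger of the two separations has order $n^{-\rho(s)}$. For $q<s<q+1/4$, use the second construction at smoothness $q+1/4$. Since $\mathcal F(q+1/4,L)\subset\mathcal F(s,L)$, it gives the required order $n^{-1/(4q+2)}$. ∎
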